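\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage{algorithm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\CH}{\mathbb{C}\mathrm{H}}
\newcommand{\KH}{\mathbb{K}\mathrm{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\rmax}{\operatorname{rmax}}

\begin{document}
\title{The Exact Error Tolerance of the Hybrid Proximal Point Method\\ on Symmetric Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

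\begin{abstract}
The inexact hybrid proximal point method computes a proximal step with a fixed relative error $\sigma\in[0,1)$ and then projects onto a geodesic half-space. Its convergence theory on Hadamard manifolds requires these half-spaces to be convex. We ask what the same method does when they are not, and we answer for every symmetric Hadamard manifold. The set of tolerances for which convergence is guaranteed is $[0,1)$ in constant curvature, $[0,\sqrt{2/3}\,]$ on the complex, quaternionic and octonionic hyperbolic spaces, and $\{0\}$ in all other cases. In the second case no half-space is convex, yet projections are unique and obey a Pythagorean inequality that yields complexity bounds and linear rates. Above $\sqrt{2/3}$, the iterates can go to infinity. In the third case, which includes the positive definite matrices, for every $\sigma>0$ the method can cycle on a smooth strongly convex function. We also prove convergence, for an explicit range of tolerances, on every Hadamard manifold of pinched negative curvature.
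\end{abstract}

\section{Introduction}

Let $f\colon\M\to\R$ be a geodesically convex function on a finite-dimensional Hadamard manifold. We are concerned with the problem
\begin{equation}\label{eq:problem}
\min_{p\in\M}f(p),
\end{equation}
whose solution set $S^*$ is always supposed to be nonempty. The manifolds met in applications are mostly symmetric spaces. A leading example is the cone of symmetric positive definite (SPD) matrices with its affine-invariant metric \cite{PFA}.

The proximal point method was carried over to this setting by Ferreira and Oliveira \cite{FO}. Its subproblems can rarely be solved exactly, and the classical error analysis \cite{Roc} asks for summable tolerances. In Hilbert spaces, Solodov and Svaiter \cite{SS} showed that any fixed relative tolerance $\sigma<1$ is enough if each approximate step is followed by a projection onto a separating half-space. Louzeiro, Serra and Vieira \cite{LSV} analyze the Riemannian version, the inexact hybrid proximal point method (IHPPM), which projects onto
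\[
\cS_{q,v}:=\{x\in\M:\langle v,\log_qx\rangle\le0\},\qquad v\in\partial f(q).
\]
They obtain convergence, complexity bounds and linear rates under the assumption that these sets are convex. The assumption holds on surfaces and in constant curvature (for the latter, see also \cite{FLN}), but not in general \cite{WLY,Cha}. Indeed, in dimension at least three, convexity of all the sets $\cS_{q,v}$ forces constant curvature \cite[Appendix~B]{LSV}. The method of \cite{DFLU} avoids the difficulty by projecting onto horospheres, but it needs Busemann subgradients, which a convex function need not have.

A closed subset of $\M$ has nearest points whether or not it is convex, so IHPPM can be run on any Hadamard manifold. This suggests a question that does not seem to have been considered: \emph{for which tolerances does IHPPM converge when its separating sets are not convex?} Our results are as follows.

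\begin{enumerate}[(i)]
\item \textbf{Rank one.} On the complex, quaternionic and octonionic hyperbolic spaces, none of the sets $\cS_{q,v}$ with $v\neq0$ is convex. Nevertheless, IHPPM converges for every convex objective if $\sigma\le\sqrt{2/3}$ (Theorem~\ref{thm:conv}). For every larger $\sigma$ it can generate an unbounded sequence (Theorem~\ref{thm:escape}).

\item \textbf{Higher rank.} On every nonflat symmetric Hadamard manifold of rank at least two, and for every $\sigma>0$, IHPPM has a periodic orbit for some smooth strongly convex function (Theorem~\ref{thm:cycle}). This applies to SPD matrices of any size $n\ge2$, the case singled out for further study in \cite{LSV}.

\item \textbf{Pinched curvature.} If the sectional curvature lies in $[-b^2,-1]$, IHPPM converges whenever $2(b-1)\sigma<\sqrt{1-\sigma^2}$ (Theorem~\ref{thm:conv}). No symmetry is needed, and $b=1$ gives back the full range $\sigma<1$.
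\end{enumerate}

The first two items determine the admissible tolerances of all symmetric Hadamard manifolds (Theorem~\ref{thm:main}). In the convergent cases, the stationarity complexity and the linear rate of \cite{LSV} persist, with one additional explicit constant. The counterexamples use bounded but nonconstant proximal parameters, as the theorems of \cite{LSV,SS} allow; Remark~\ref{rem:constant} explains why the cycles need this when $\sigma$ is small.

Section~\ref{sec:prelim} fixes notation and recalls the geometric models we use. Section~\ref{sec:method} states the method and proves the convergence results. Section~\ref{sec:fail} contains the counterexamples and the classification, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:interp} builds convex functions with prescribed subgradient directions, and Appendix~\ref{app:cut} builds the convex sets needed in the complex hyperbolic plane.

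\section{Preliminaries}\label{sec:prelim}

For the standard facts collected here, see \cite{BH,Hel,Sak}. We write $s_+:=\max\{s,0\}$.

\subsection{Hadamard manifolds}

Let $d$ be the distance of $\M$ and $\log_q$ the inverse of $\exp_q$. A vector $v\in T_q\M$ belongs to $\partial f(q)$ if $f\ge f(q)+\langle v,\log_q\cdot\,\rangle$. In that case $S^*\subset\cS_{q,v}$. For $v\ne0$, the boundary of $\cS_{q,v}$ is the smooth hypersurface $\exp_q(v^\perp)$.

The distance to a nonempty closed convex set $C$ is convex and $1$-Lipschitz. At a point outside $C$, its gradient is the unit vector pointing away from the nearest point of $C$.

Suppose that the sectional curvature is at most $\bar K\in\{0,-1\}$. Let $\bar\M$ be the simply connected space form of curvature $\bar K$ and of the same dimension, and identify $T_q\M$ isometrically with some $T_{\bar q}\bar\M$. By Rauch's comparison theorem,
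\[
\Lambda_q:=\exp_{\bar q}\circ\log_q\colon\M\to\bar\M
\]
is a nonexpansive bijection. It maps $\cS_{q,v}$ onto an ordinary half-space. Nonexpansiveness means that
\begin{equation}\label{eq:cmp0}
\|\log_qx-\log_qy\|\le d(x,y)
\end{equation}
and, when $\bar K=-1$, that
\begin{equation}\label{eq:cmp1}
\cosh d(x,y)\ge\cosh d(q,x)\cosh d(q,y)-\sinh d(q,x)\sinh d(q,y)\cos\angle_q(x,y).
\end{equation}
Applying \eqref{eq:cmp0} to a hyperbolic right triangle gives
\begin{equation}\label{eq:cosh}
\cosh s\,\cosh t\ge\cosh\sqrt{s^2+t^2}.
\end{equation}

\subsection{Symmetric spaces}\label{sec:sym}

Multiplying the metric by a constant has no effect on our questions. Up to such a factor, a symmetric Hadamard manifold is of exactly one of three types.
\begin{enumerate}[(I)]
\item A space of constant curvature.
\item A space $\KH^n$, where $\K$ is the field of complex numbers or the quaternions and $n\ge2$, or $\K$ is the octonions and $n=2$. We normalize its curvature to range over $[-4,-1]$. It contains a totally geodesic $\CH^2$.
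\item A nonflat space of rank at least two, the Euclidean factor being counted in the rank.
\end{enumerate}
A space of type (III) contains a totally geodesic copy of $\Hy^2\times\R$, up to scale, where $\Hy^2$ is the real hyperbolic plane. To obtain it, combine the hyperbolic plane attached to a root vector with a line in the kernel of the root. For SPD matrices one may take the matrices $\operatorname{diag}(P,I)$ with $P$ of size two.

We use the following facts about $\KH^n$; see \cite[\S19]{Mos} and \cite[Chapter~II.10]{BH}. Each nonzero tangent vector $x$ lies in exactly one \emph{$\K$-line} $\K x$, a subspace of real dimension $\dim_\R\K$. If $y\perp\K x$, then $\K y\perp\K x$. The exponential image of a $\K$-line is totally geodesic, has constant curvature $-4$, and all its tangent spaces are $\K$-lines.

\emph{Ball coordinates centered at $o$} identify $\exp_o(s\xi)$, for $\|\xi\|=1$, with $(\tanh s)\xi\in T_o\M$. In these coordinates,
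\begin{equation}\label{eq:dist}
\cosh^2d(x,y)=\frac{\Psi(x,y)}{(1-\|x\|^2)(1-\|y\|^2)},\qquad
\Psi(x,y):=(1-\langle x,y\rangle)^2+\|x\|^2\|\Pi_xy\|^2 .
\end{equation}
Here $\langle\cdot,\cdot\rangle$ is the real inner product, $\Pi_x$ is the orthogonal projection onto $\K x\cap x^\perp$, and $\Pi_0=0$. One has $\|x\|\|\Pi_xy\|=\|y\|\|\Pi_yx\|$. Deleting the last term of $\Psi$ gives the distance $\bar d\le d$ of the Klein model of real hyperbolic space.

\subsection{Half-space models}\label{sec:models}

We realize $\Hy^2$ as $\{(x,u):u>0\}$ with the metric $(dx^2+du^2)/u^2$. Let $d_c$ be the distance to the half-plane $\{x\ge c\}$, so that $\sinh d_c=(c-x)_+/u$. For $x<c$, the unit vector $-\grad d_c$ has the Euclidean direction $(u,c-x)$, tangent to the semicircle with center $(c,0)$.

The \emph{walk with mesh $\eta>0$} from $(x_0,u_0)$ has the nodes
\begin{equation}\label{eq:walk}
(x_i,u_i):=\Bigl(x_0+i\eta,\ \sqrt{u_0^2+\tfrac32 i\eta^2}\Bigr),\qquad i=1,2,\dots
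\end{equation}
Nodes $i-1$ and $i$ lie on a common semicircle with center $(x_i+\eta/4,0)$. Hence, at node $i$, the gradient of $d_{x_i+\eta/4}$ points toward node $i-1$. Note that $u_i^2-u_0^2=\frac32\eta(x_i-x_0)$, so a fine walk almost follows a horocycle.

We realize $\CH^2$ as $\{(x,y,t,u):u>0\}$ with the metric
\[
\frac{dx^2+dy^2+du^2}{u^2}+\frac{(dt-2y\,dx)^2}{u^4}.
\]
The fields $E_1=u(\partial_x+2y\partial_t)$, $E_2=u\partial_y$, $E_3=u^2\partial_t$, $E_4=u\partial_u$ are orthonormal, and $E_1,E_2$ span a complex line. Put $o:=(0,0,0,1)$. The plane spanned by $E_1,E_3$ at $o$ is totally real, so it is tangent to a complete totally geodesic surface of curvature $-1$ \cite{Gol}. The maps
\[
L_a(x,y,t,u):=(a_1+a_4x,\ a_2+a_4y,\ a_3+a_4^2t+2a_2a_4x,\ a_4u),\qquad
\iota(x,y,t,u):=(x,-y,-t,u)
\]
are isometries, and $L_a(o)=a$. We call the sets $P(y_0,t_0):=\{y=y_0,\ t=t_0+2y_0x\}$ \emph{vertical planes}. They are totally geodesic copies of $\Hy^2$ with coordinates $(x,u)$, and the one through $a$ is $L_a(P(0,0))$.

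By the Euler--Lagrange equations, a geodesic with velocity $\alpha E_1+\beta E_2+\gamma E_3+\delta E_4$ satisfies
\begin{equation}\label{eq:geo}
\dot\alpha=\delta\alpha+2\beta\gamma,\qquad
\dot\beta=\delta\beta-2\alpha\gamma,\qquad
\dot\gamma=2\delta\gamma,\qquad
\dot\delta=-\alpha^2-\beta^2-2\gamma^2.
\end{equation}
In particular, for $\alpha,\gamma=O(\ell)$ and $\ell\to0$,
\begin{equation}\label{eq:taylor}
\exp_o(\alpha E_1+\gamma E_3)=\Bigl(\alpha+O(\ell^2),\ O(\ell^2),\ \gamma+O(\ell^2),\ 1-\tfrac12(\alpha^2+2\gamma^2)+O(\ell^3)\Bigr).
\end{equation}

\section{Hybrid Method with Nonconvex Separating Sets}\label{sec:method}

Algorithm~\ref{alg} is the method of \cite[Section~4]{LSV}, with the projection understood as any nearest point.

\begin{algorithm}[H]
\begin{footnotesize}
\begin{description}
\item[Step 0.] Fix $p_0\in\M$ and $\sigma\in[0,1)$, and let $k=0$.
\item[Step 1.] Select $\mu_k>0$. Find $q_k\in\M$ and $v_k\in\partial f(q_k)$ such that $\varepsilon_k:=\mu_k\log_{q_k}p_k-v_k$ obeys
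\begin{equation}\label{eq:error}
\|\varepsilon_k\|\le\sigma\max\{\mu_kd(q_k,p_k),\|v_k\|\}.
\end{equation}
If $v_k=0$ or $q_k=p_k$, output $q_k$, which then solves \eqref{eq:problem}.
\item[Step 2.] Let $p_{k+1}$ be a point of $\cS_{q_k,v_k}$ nearest to $p_k$. Increase $k$ by one and repeat Step~1.
\end{description}
\caption{IHPPM without the convexity assumption}\label{alg}
\end{footnotesize}
\end{algorithm}

\begin{definition}
A tolerance $\sigma\in[0,1)$ is \emph{admissible} for $\M$ if the following holds for every convex $f$ with $S^*\ne\emptyset$: each infinite sequence $\{p_k\}$ generated by Algorithm~\ref{alg} with $\sum_k\mu_k^{-2}=+\infty$ converges to a point of $S^*$.
\end{definition}

The condition on $\{\mu_k\}$ is the one used in \cite{LSV}. We next describe an iteration without reference to $f$.

\begin{definition}
A \emph{$\sigma$-step} from $p$ to $p^+$, with \emph{trial point} $q\ne p$, is a quadruple $(p,q,v,p^+)$ such that $v\in T_q\M\setminus\{0\}$ makes an angle at most $\arcsin\sigma$ with $\log_qp$, and $p^+$ is a point of $\cS_{q,v}$ nearest to $p$. The step is \emph{exact} if the angle is zero. We write
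\[
\tau:=\tan(\arcsin\sigma)=\sigma/\sqrt{1-\sigma^2}.
\]
\end{definition}

By \eqref{eq:cmp0}, the only nearest point in an exact step is $p^+=q$. The estimate \eqref{eq:move} below is from \cite[Section~4.2]{LSV}; we include the short proof to make clear that convexity plays no part in it.

\begin{lemma}\label{lem:step}
\begin{enumerate}[(i)]
\item Every nonterminal iteration of Algorithm~\ref{alg} is a $\sigma$-step, and
\begin{equation}\label{eq:move}
d(p_k,p_{k+1})\ge(1-\sigma)\max\{d(q_k,p_k),\|v_k\|/\mu_k\}.
\end{equation}
\item Every $\sigma$-step with $v\in\partial f(q)$ is an iteration of Algorithm~\ref{alg} for the parameter
\[
\mu:=\frac{\|v\|^2}{\langle v,\log_qp\rangle}\le\frac{\|v\|}{\sqrt{1-\sigma^2}\,d(q,p)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $w=\mu_k\log_{q_k}p_k$ and $m=\max\{\|w\|,\|v_k\|\}$. The shorter of $w,v_k$ is within $\sigma m$ of the longer. So their angle is at most $\arcsin\sigma$, and $\langle v_k,w\rangle\ge(1-\sigma)m^2$. By \eqref{eq:cmp0}, $\mu_kd(p_k,p_{k+1})\ge\langle v_k,w\rangle/\|v_k\|\ge(1-\sigma)m$.

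(ii) The vector $v$ is the orthogonal projection of $\mu\log_qp$ onto $\R v$. Thus the residual has norm at most $\sigma\mu d(q,p)$.
\end{proof}

\begin{lemma}\label{lem:plane}
Let the curvature of $\M$ be at most $\bar K\in\{0,-1\}$, and let $F\subset\M$ be a complete totally geodesic surface of constant curvature $\bar K$. If $p,q\in F$ and $0\ne v\in T_qF$, then the projection $p^+$ of $p$ onto the half-plane $\cS_{q,v}\cap F$ is the unique point of $\cS_{q,v}$ nearest to $p$.
\end{lemma}

\begin{proof}
The map $\Lambda_q$ is isometric on $F$, and $\Lambda_qp^+$ is the projection of $\Lambda_qp$ onto the half-space $\Lambda_q\cS_{q,v}$. For $x\in\cS_{q,v}\setminus\{p^+\}$ we therefore have $d(p,x)\ge d(\Lambda_qp,\Lambda_qx)>d(\Lambda_qp,\Lambda_qp^+)=d(p,p^+)$.
\end{proof}

\subsection{Fej\'er Inequalities for Algorithm~\ref{alg}}

In $\KH^n$, no set $\cS_{q,v}$ with $v\neq 0$ is convex. Otherwise its image $\cS_{q,-v}$ under the geodesic symmetry at $q$ would be convex too, and their common boundary would be a totally geodesic hypersurface, which these spaces do not have. The usual projection inequality is thus unavailable. We replace it by an inequality that exploits the angle restriction on $p$. Define $\lambda\ge0$ by
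\begin{equation}\label{eq:lambda}
\lambda(1+\lambda)=\tau^2,\qquad\text{so that}\qquad \lambda\le1\iff\sigma\le\sqrt{2/3}.
\end{equation}
The first part of the next proof is the classical slice decomposition of bisectors, due to Giraud and Mostow in the complex case \cite[Chapter~5]{Gol}.

\begin{proposition}\label{prop:rankone}
Let $(p,q,v,p^+)$ be a $\sigma$-step in $\KH^n$. Then $p^+$ is the only point of $\cS_{q,v}$ nearest to $p$. For every $x\in\cS_{q,v}$, the numbers $h:=d(p,p^+)$ and $D:=d(p^+,x)$ satisfy
\begin{equation}\label{eq:pyth}
\cosh^2d(p,x)\ge\cosh^2D\,\cosh^2h-\lambda\sinh^2D\,\sinh^2h.
\end{equation}
If moreover $d(p,x)\le R$ and $c:=1-\lambda\tanh^2R>0$, then
\begin{equation}\label{eq:fejer}
d^2(p^+,x)\le d^2(p,x)-c\,d^2(p,p^+).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Change of center.} Let $L=\exp_q(\K v)$ and let $\pi$ be the metric projection onto $L$. Use ball coordinates centered at any $o\in L$, and let $Q$ be the orthogonal projection onto the $\K$-line $T_oL$. For $y\in L$ we have $\Psi(y,x)=\Psi(y,Qx)$. Hence $\cosh d(x,y)/\cosh d(Qx,y)$ does not depend on $y$, and so $\pi=Q$. Consequently,
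\begin{equation}\label{eq:slice}
\sinh d(x,L)=\frac{\|x-Qx\|}{\sqrt{1-\|x\|^2}},\qquad
\cS_{o,\nu}=\pi^{-1}(\cS_{o,\nu}\cap L)\quad\text{for }\nu\in T_oL.
\end{equation}
The set $\cS_{q,v}\cap L$ is a half-space of the real hyperbolic space $L$, and it does not contain $\pi p$. Choose $o$ to be its point nearest to $\pi p$, and $\nu\in T_oL$ its outer unit normal at $o$. By \eqref{eq:slice}, $\cS_{o,\nu}=\cS_{q,v}$. In coordinates centered at $o$, we obtain
\[
\cS_{q,v}=\{x:\langle x,\nu\rangle\le0\},\qquad p=\rho\nu+re,
\]
where $\rho>0$, $r\ge0$, and $e\perp\K\nu$ is a unit vector.

\emph{The projection.} For the Klein distance $\bar d\le d$, the unique point of this half-ball nearest to $p$ is $re$. Since $\Pi_ep=0$, we have $d(p,re)=\bar d(p,re)$. Thus $p^+=re$ is also the unique nearest point for $d$, and
\[
\sinh^2h=\frac{\rho^2}{1-\|p\|^2},\qquad
\cosh^2h=\frac{1-r^2}{1-\|p\|^2},\qquad
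\frac r\rho=\frac{\sinh d(p,L)}{\sinh h}.
\]
Using \eqref{eq:slice} and $\bar d\le d$ in coordinates centered at $q$ instead, the angle condition gives
\[
\sinh d(p,L)\le\sigma\sinh d(p,q),\qquad \sinh h\ge\sqrt{1-\sigma^2}\,\sinh d(p,q).
\]
Therefore $r\le\tau\rho$.

\emph{Proof of \eqref{eq:pyth}.} Return to the center $o$, and put
\[
\alpha=\|\Pi_\nu x\|=\|x\|\|\Pi_x\nu\|,\qquad \beta=\langle x,e\rangle,\qquad \gamma=\|\Pi_ex\|=\|x\|\|\Pi_xe\|.
\]
As $\K\nu\perp\K e$, we have $\alpha^2+\beta^2+\gamma^2\le\|x\|^2$. Also $\Psi(x,p^+)=(1-r\beta)^2+r^2\gamma^2$, while $\langle x,\nu\rangle\le0$ gives $\Psi(x,p)\ge(1-r\beta)^2+(\rho\alpha-r\gamma)^2$. Hence
\begin{equation}\label{eq:psi}
\Psi(x,p)-\Psi(x,p^+)\ge\rho^2(\alpha^2-2\tau\alpha\gamma)\ge-\lambda\rho^2(\alpha^2+\gamma^2),
\end{equation}
because $(1+\lambda)\alpha^2+\lambda\gamma^2\ge2\tau\alpha\gamma$. On the other hand, $\Psi(x,p^+)\ge(1-r\beta)^2\ge(1-r^2)(1-\beta^2)$, so
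\[
\sinh^2D\ge\frac{\|x\|^2-\beta^2}{1-\|x\|^2}\ge\frac{\alpha^2+\gamma^2}{1-\|x\|^2}.
\]
Dividing \eqref{eq:psi} by $(1-\|x\|^2)(1-\|p\|^2)$ now gives \eqref{eq:pyth}.

\emph{Proof of \eqref{eq:fejer}.} The right-hand side of \eqref{eq:pyth} equals
\[
\cosh^2h\,\bigl[1+(1-\lambda\tanh^2h)\sinh^2D\bigr]=\cosh^2D\,\bigl[1+(1-\lambda\tanh^2D)\sinh^2h\bigr].
\]
Since $0<h\le d(p,x)\le R$, the first form shows that it increases with $D$. The second shows that it exceeds $\cosh^2R$ at $D=R$. Thus $D<R$, and
\[
\cosh^2d(p,x)\ge\cosh^2D\,(1+c\sinh^2h)\ge\cosh^2D\,\cosh^2(\sqrt c\,h).
\]
Inequality \eqref{eq:cosh} finishes the proof.
\end{proof}

Without symmetry there is no distance formula, but we can bound the speed at which the normal of $\cS_{q,v}$ turns.

\begin{proposition}\label{prop:pinched}
Suppose that the sectional curvature of $\M$ lies in $[-b^2,-1]$ and that $c:=1-2(b-1)\tau>0$. Then \eqref{eq:fejer} holds for every $\sigma$-step and every $x\in\cS_{q,v}$.
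\end{proposition}

\begin{proof}
Let $h$ and $D$ be as above, let $t=d(q,p^+)$, and let $N$ be the outer unit normal field of $\cS_{q,v}$. The point $p^+$ lies on $\exp_q(v^\perp)$, and $\log_{p^+}p=hN$. We claim that
\begin{equation}\label{eq:tilt}
\langle N,\log_{p^+}x\rangle\le(b-1)\,tD.
\end{equation}
This is clear if $t=0$. Otherwise, let $\gamma$ be the unit-speed geodesic with $\gamma(0)=q$ and $\gamma(t)=p^+$. It lies in $\exp_q(v^\perp)$, so the claim is also clear if $x\in\gamma(\R)$. Assume that $x\notin\gamma(\R)$.

By Hessian comparison, the principal curvatures of a sphere of radius $s$ lie in $[\coth s,b\coth bs]$, an interval of length at most $b-1$. Thus the Hessian of the distance to a point has the form
\begin{equation}\label{eq:hess}
m(I-\xi\otimes\xi)+E,\qquad m\in\R,\quad E\xi=0,\quad \|E\|\le(b-1)/2,
\end{equation}
where $\pm\xi$ is its gradient.

Along $\gamma|_{(0,t]}$, the space orthogonal to $N$ and $\gamma'$ is spanned by normal Jacobi fields $J$ that vanish at $q$ and remain tangent to $\exp_q(v^\perp)$. They satisfy $J'=mJ+EJ$, with $m,E$ taken from the distance to $q$. Differentiating $\langle N,J\rangle=0$ gives $\langle N',J\rangle=-\langle N,EJ\rangle$. Since $N'$ is orthogonal to $N$ and $\gamma'$, it follows that $\|N'\|\le(b-1)/2$.

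Next, write the unit vector at $\gamma(s)$ pointing to $x$ as $\xi=\psi\gamma'+\rho\omega$, where $\rho>0$ and $\omega\perp\gamma'$ is a unit vector. By \eqref{eq:hess} for the distance to $x$,
\[
\xi'=-m(\gamma'-\psi\xi)-E\gamma',\qquad \|E\gamma'\|\le\tfrac{b-1}2\|\gamma'-\psi\xi\|=\tfrac{b-1}2\rho.
\]
The component of $\xi'$ orthogonal to $\gamma'$ and $\omega$ is $\rho\omega'$, so $\|\omega'\|\le(b-1)/2$. At $q$ we have $\langle N,\omega\rangle\le0$, because $x\in\cS_{q,v}$. Hence $\langle N,\omega\rangle\le(b-1)t$ at $p^+$, which proves \eqref{eq:tilt}.

Nonexpansiveness of $\Lambda_q$, and \eqref{eq:cmp1} at the right angle at $p^+$, give
\[
(1+\tau^2)\sinh^2h\ge\sinh^2d(p,q)\ge\sinh^2h+\cosh^2h\,\sinh^2t.
\]
Thus $t\le\tau\tanh h$. By \eqref{eq:cmp1}, \eqref{eq:tilt} and the inequality $\tanh h\sinh h\le2(\cosh h-1)$,
\[
\frac{\cosh d(p,x)}{\cosh D}\ge\cosh h-(b-1)\tau\tanh h\sinh h\ge1+c(\cosh h-1)\ge\cosh(\sqrt c\,h).
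\]
Again \eqref{eq:cosh} yields \eqref{eq:fejer}.
\end{proof}

\subsection{Convergence Analysis and Complexity Bounds for Algorithm~\ref{alg}}

With \eqref{eq:fejer} in hand, the argument follows the Fej\'er scheme of \cite{SS,LSV}.

\begin{theorem}\label{thm:conv}
Let $\{p_k\}$ be an infinite sequence generated by Algorithm~\ref{alg}, let $p^*\in S^*$, and put $R=d(p_0,p^*)$. Assume one of the following:
\begin{enumerate}[(a)]
\item $\M=\KH^n$ and $c:=1-\lambda\tanh^2R>0$, which holds for every $R$ if $\sigma\le\sqrt{2/3}$;
\item the sectional curvature lies in $[-b^2,-1]$ and $c:=1-2(b-1)\tau>0$.
\end{enumerate}
Then:
\begin{enumerate}[(i)]
\item for every $N\ge1$,
\[
\min_{0\le k<N}\|v_k\|\le\frac{R}{(1-\sigma)\sqrt c}\Bigl(\sum_{k<N}\mu_k^{-2}\Bigr)^{-1/2};
\]
\item if $\sum_k\mu_k^{-2}=+\infty$, then $\{p_k\}$ converges to a point of $S^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
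Since $p^*\in\cS_{q_k,v_k}$, induction and Propositions~\ref{prop:rankone} and~\ref{prop:pinched} give $d(p_k,p^*)\le R$ and
\begin{equation}\label{eq:fejerk}
d^2(p_{k+1},p^*)\le d^2(p_k,p^*)-c\,d^2(p_k,p_{k+1}).
\end{equation}
Summing and using \eqref{eq:move}, we obtain
\[
c(1-\sigma)^2\sum_k\max\{d^2(q_k,p_k),\|v_k\|^2/\mu_k^2\}\le R^2.
\]
This proves (i), and shows that $d(q_k,p_k)\to0$.

Under the hypothesis of (ii), it also shows that $\|v_k\|\to0$ along a subsequence. Since $f(q_k)-f(p^*)\le\|v_k\|d(q_k,p^*)$, the bounded sequence $\{p_k\}$ has a cluster point $\bar p\in S^*$. Restart the argument, with $\bar p$ in place of $p^*$, at an index where $p_k$ is close enough to $\bar p$ for (a) or (b) to hold. From that index on, $d(p_k,\bar p)$ is nonincreasing. Hence $p_k\to\bar p$.
\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{thm:conv}, let $\mu_k\le\bar\mu$ for all $k$.
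\begin{enumerate}[(i)]
\item A subgradient of norm at most $\epsilon$ is found within $\lceil\bar\mu^2R^2/(c(1-\sigma)^2\epsilon^2)\rceil$ iterations.
\item Suppose that $d(q,p^*)\le a\|v\|$ whenever $v\in\partial f(q)$ has sufficiently small norm. Then, for all large $k$,
\[
d(p_{k+1},p^*)\le\Bigl[1-c\Bigl(\frac{1-\sigma}{1+a\mu_k}\Bigr)^2\Bigr]^{1/2}d(p_k,p^*).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Item (i) follows from Theorem~\ref{thm:conv}(i). For (ii), note that $\|v_k\|\to0$. By \eqref{eq:move}, for large $k$,
\[
d(p_k,p^*)\le d(p_k,q_k)+a\|v_k\|\le\frac{1+a\mu_k}{1-\sigma}\,d(p_k,p_{k+1}).
\]
Insert this in \eqref{eq:fejerk}.
\end{proof}

\section{Nonconvergence of the Hybrid Method}\label{sec:fail}

Failure of \eqref{eq:fejer} in a single step would not rule out convergence, so we must construct entire runs. As in the counterexamples of Bolte and Pauwels \cite{BP}, we choose the trajectory first and the objective afterward.

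\begin{definition}
A convex function $g$ \emph{certifies} a step $(p,q,v,p^+)$ \emph{against} a set $\Omega$ if $\partial g(q)$ contains a positive multiple of $v$ and $\sup_\Omega g<g(q)$.
\end{definition}

Suppose that the steps of a trajectory are listed so that each is certified against the trial points listed after it. Lemma~\ref{lem:interp} in Appendix~\ref{app:interp} then produces a single objective for all of them. The list need not be chronological.

\subsection{Periodic Orbits of Algorithm~\ref{alg} in Higher Rank}

\begin{theorem}\label{thm:cycle}
Suppose that $\M$ contains a totally geodesic copy of $\Hy^2\times\R$, and let $\sigma\in(0,1)$. There are a $C^\infty$ strongly convex function $f\colon\M\to\R$ and an infinite run of Algorithm~\ref{alg} such that $(p_k,q_k,v_k,\mu_k)$ is periodic and every projection is unique. In particular, $\{p_k\}$ stays at a positive distance from the minimizer.
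\end{theorem}

\begin{proof}
We construct a block of steps whose repetition carries the iterate arbitrarily far, and then close the orbit by one long step. Write the points of $\Hy^2\times\R$ as $(w;z)$ with $w=(x,u)$, and put $\kappa=1/\sigma>1$.

For a unit-speed geodesic $\gamma$ of $\Hy^2$ and $0\le s<t$, define a \emph{kick} by
\[
p=(\gamma(0);z),\quad q=\Bigl(\gamma(s);z+\kappa t+\frac{t-s}\kappa\Bigr),\quad
v=-(\gamma'(s);\kappa),\quad p^+=(\gamma(t);z+\kappa t).
\]
In the flat plane $\gamma(\R)\times\R$ we have $p-p^+=tv$ and $q-p^+\perp v$. The angle between $v$ and $p-q$ has tangent $(t-s)/(\kappa t)\le\sigma$. By Lemma~\ref{lem:plane}, a kick is a $\sigma$-step with a unique projection.

\medskip\noindent\emph{1. The block.} The points
\[
w_0=(-\sqrt{24},1),\qquad w_1=(-4,3),\qquad w_2=(-3,4),\qquad w_3=(\sqrt{24},1)
\]
lie in this order on the geodesic $x^2+u^2=25$. Put $t=d(w_1,w_3)$ and $\zeta=3\kappa t$. Let $B$ be large, and let $w_4$ be the point at distance $1$ from $w_3$ on the shortest path to $\{x\ge B\}$. Then $\sqrt{24}<x(w_4)<B$ and $1<u(w_4)\le e<3$. The block consists of:
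\begin{enumerate}[(B1)]
\item the kick from $(w_1;0)$ to $(w_3;\kappa t)$ with $\gamma(s)=w_2$, whose trial point has height $z_q\in(0,2\kappa t)$;
\item the exact step from $(w_3;\kappa t)$ to $(w_4;\zeta)$;
\item the exact steps, at height $\zeta$, along a walk \eqref{eq:walk} from $w_4$ to a point $(B,3\vartheta)$.
\end{enumerate}
We take the mesh $\eta<1$ to divide $B-x(w_4)$ and to be so small that $\vartheta<1$. Note that $\vartheta>1/3$.

For large $B$, each of these steps is certified against the later trial points of the block together with
\[
\Omega:=\{x\ge B+\tfrac14,\ 0\le z\le\zeta\}.
\]
For the step of (B3) ending at node $i$, use $d_{x_i+\eta/4}$, which vanishes on all those points.

For (B2), use $g=d_B-2\kappa tz$. Its gradient at the trial point is $\log_qp$, and it decreases strictly along the walk. On $\Omega$ we have $g\le0$, whereas $g(q)\to+\infty$ as $B\to\infty$.

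For (B1), consider the vectors $\gamma'$, $-\grad d_{-2}$ and $-\grad d_B$ at $w_2$. Their components in the frame $u\partial_x,u\partial_u$ are $(4,3)/5$, $(4,1)/\sqrt{17}$ and $(0,1)+o(1)$ as $B\to\infty$. Hence
\[
-\gamma'=\alpha\grad d_{-2}+\beta\grad d_B,\qquad \alpha\to\sqrt{17}/5,\quad \beta\to2/5.
\]
The convex function $g=\alpha d_{-2}+\beta d_B-\kappa z$ has gradient $v$ at $q$. At the later trial points of the block, $d_{-2}=0$, $d_B\le d_B(w_3)\le d_B(w_2)+t$ and $z>z_q+\kappa t$. There, $g-g(q)<\beta t-\kappa^2t<0$. On $\Omega$ we have $g\le0$, whereas $g(q)\to+\infty$. We now fix $B$ and $\eta$.

\medskip\noindent\emph{2. Repeating the block.} The isometry
\[
\Phi(x,u;z):=(B+\vartheta(x+4),\ \vartheta u;\ \zeta-z)
\]
maps the initial point of the block to its final point. So the images of the block under $\Phi^j$, $j\ge0$, form a trajectory. For $j\ge1$ their trial points lie in $\Omega$, since they satisfy $x\ge B+\vartheta$ and $0\le z\le\zeta$.

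Let $x_\infty$ be the fixed point of $x\mapsto B+\vartheta(x+4)$. Every point $(x_\infty,U;0)$ belongs to all the sets $\Phi^j(\Omega)$. Therefore each step of the trajectory is certified against all later trial points and all points $(x_\infty,U;0)$.

\medskip\noindent\emph{3. Closing the orbit.} Let $W$ consist of $w_0$, $w_1$ and the $\Hy^2$-components of all these trial points. It is bounded in the Euclidean plane. Let $w^*=(x_\infty,U)$. For $d(w,w^*)\le1$, let $H_w$ be the closed half-plane, not containing $w$, whose boundary crosses the geodesic from $w$ to $w_0$ orthogonally at distance $1$ from $w$.

Under the dilation by $1/U$ about $(x_\infty,0)$, the points $w$ remain in a compact subset of $\Hy^2$, while $W$ shrinks to an ideal point as $U\to\infty$. Thus $d(w,W)\to\infty$, and the angle under which $W$ is seen from $w$ tends to zero, uniformly in $w$. Fix $U$ so large that $W\subset H_w$ for all these $w$, and put
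\[
z_0:=2\kappa\bigl(d(w^*,w_0)+1\bigr)+2.
\]
Choose an even $J$ so large that $(w';0):=\Phi^J(w_1;0)$ satisfies $R:=d(w^*,w')\ge z_0^2+1$. Let $s_0\in(0,1]$ solve $s_0(R-s_0)=z_0^2$. Let $w$ be the point of the segment from $w^*$ to $w'$ at distance $s_0$ from $w^*$, and put $t_0=d(w,w_0)$. The cycle consists of the following steps, in order:
\begin{enumerate}[(C1)]
\item the kick with $s=0$ from $(w;-z_0)$ to $(w_0;-z_0+\kappa t_0)$;
\item the exact step from there to $(w_1;0)$;
\item the first $J$ blocks, which end at $(w';0)$;
\item the step from $(w';0)$ to $(w;-z_0)$ with trial point $(w^*;0)$.
\end{enumerate}
To specify (C4), use the flat plane over the geodesic through $w^*$ and $w'$. In it, $q=(0,0)$, $p=(R,0)$ and $p^+=(s_0,-z_0)$. Take $v=p-p^+$. Then $v\perp p^+-q$, and the angle between $v$ and $p-q$ has sine $\sqrt{s_0/R}\le1/z_0\le\sigma$. By Lemma~\ref{lem:plane}, this is a $\sigma$-step with a unique projection.

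It remains to certify (C1), (C2) and (C4) against the later trial points, all of which have $z\ge0$.
\begin{itemize}
\item For (C1), use $d(\cdot,H_w)-\kappa z$. The trial point has height at most $-2$, so the value there exceeds $3$. At later trial points the value is at most $2$.
\item For (C2), use $d(w_0,w_1)\,d_0-(z_0-\kappa t_0)z$. Its gradient at $(w_1;0)$ is $\log_qp$. Later trial points lie over $w_2$ or have $x>0$, so they satisfy $d_0<d_0(w_1)$.
\item For (C4) there are no later points, and $d^2(\cdot,\exp_q(-v))$ will do.
\end{itemize}

\medskip\noindent\emph{4. The objective.} Every distance to a half-plane used in a certificate is positive at the corresponding trial point. Compose it with a smooth convex nondecreasing function that vanishes near $0$ and equals $s-\epsilon$ for $s\ge2\epsilon$. For small $\epsilon$, this makes the certificates smooth while keeping their gradients at the trial points and the finitely many strict inequalities. Lemma~\ref{lem:interp}(ii) now gives $f$, and Lemma~\ref{lem:step}(ii) gives the parameters $\mu_k$. Finally, no $p_k$ is the minimizer, because $p_k\notin\cS_{q_k,v_k}$.
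\end{proof}

\begin{remark}
The failure is caused by the projection itself. If Step~2 is replaced by $p_{k+1}=q_k$, then \eqref{eq:error} gives
\[
f(p_k)-f(p_{k+1})\ge\langle v_k,\log_{q_k}p_k\rangle\ge(1-\sigma)\|v_k\|^2/\mu_k.
\]
For bounded $\{\mu_k\}$ and strongly convex $f$, the uncorrected method therefore converges.

Replacing the projection by an extragradient correction does not remove the cycle. Each of its steps lies in a flat plane, in which $p_{k+1}=p_k-v_k/\mu_k$. So the same cycle occurs for the update $p_{k+1}=\exp_{q_k}\varepsilon_k$, and for $p_{k+1}=\exp_{p_k}(-\tilde v_k/\mu_k)$, where $\tilde v_k$ is the parallel transport of $v_k$ to $p_k$.
\end{remark}

\begin{remark}\label{rem:constant}
For $\sigma<1/2$, a cycle requires nonconstant parameters on any Hadamard manifold. Indeed, let $\mu_k\equiv\mu$ and $V_k=f(q_k)+\frac\mu2d^2(q_k,p_{k+1})$. The subgradient inequality, \eqref{eq:cmp0} and the right angle at $p_{k+1}$ give
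\begin{gather*}
f(q_{k-1})-f(q_k)\ge\langle v_k,\log_{q_k}p_k\rangle-\|v_k\|\,d(q_{k-1},p_k),\\
d^2(q_k,p_{k+1})\le d^2(q_k,p_k)-d^2(p_k,p_{k+1}).
\end{gather*}
Together with \eqref{eq:error} and \eqref{eq:move}, these imply
\[
V_{k-1}-V_k\ge\frac\mu2d^2(p_k,p_{k+1})-\frac{\|\varepsilon_k\|^2}{2\mu}\ge\frac{1-2\sigma}{2\mu}\|v_k\|^2>0.
\]
\end{remark}

\subsection{Unbounded Orbits of Algorithm~\ref{alg} in Rank One}

We now show that $\sqrt{2/3}$ is a threshold for convergence itself. Above it, an inexact step can decrease the coordinate $u$ of $\CH^2$, and a fine walk can preserve most of this decrease.

\begin{theorem}\label{thm:escape}
Let $\M=\KH^n$ and $\sqrt{2/3}<\sigma<1$. There are a Lipschitz convex function $f\colon\M\to\R$ with $S^*\ne\emptyset$ and an infinite run of Algorithm~\ref{alg} such that $0<\mu_k\le1$ and $d(p_0,p_k)\to+\infty$.
\end{theorem}

\begin{proof}
We work in a totally geodesic $\CH^2\subset\M$. Fix $\chi\in(\sqrt2,\tau)$ and let $\ell>0$ be small. Landau symbols refer to $\ell\to0$, with constants depending only on $\chi$.

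\medskip\noindent\emph{1. The block.} At $o$, the vectors $\nu=-\sqrt2E_1+E_3$ and $e=-E_1-\sqrt2E_3$ are orthogonal and have equal length. Put
\[
p=\exp_o\bigl(\ell(\nu+\chi e)\bigr),\qquad q=\exp_o(\ell^3\nu),\qquad v=-\log_qo.
\]
The angle between $v$ and $\log_qp$ tends to $\arctan\chi<\arcsin\sigma$, so these data define a $\sigma$-step. They lie in the totally geodesic surface of curvature $-1$ tangent to $E_1,E_3$. By Lemma~\ref{lem:plane}, $p^+$ lies in that surface too, and $\log_op^+=\ell\chi e+O(\ell^3)$. From \eqref{eq:taylor},
\begin{align*}
(x,y,t)(p)&=\bigl(-(\sqrt2+\chi)\ell,\ 0,\ (1-\sqrt2\chi)\ell\bigr)+O(\ell^2),\\
(x,y,t)(p^+)&=\bigl(-\chi\ell,\ 0,\ -\sqrt2\chi\ell\bigr)+O(\ell^2),\\
u(p^+)-u(p)&=-\tfrac12\bigl[5\chi^2-(\sqrt2+\chi)^2-2(1-\sqrt2\chi)^2\bigr]\ell^2+O(\ell^3)\\
&=-(\sqrt2\chi-2)\ell^2+O(\ell^3).
\end{align*}

Continue from $p^+$ by exact steps along a walk \eqref{eq:walk} in the vertical plane through $p^+$. Choose its mesh $\eta=(1+o(1))\ell^{3/2}$ so that all nodes have $x\in\eta(\mathbb Z+\frac12)$. Stop at the first node $p'$ with $x\ge\ell^{3/4}$. The walk increases $u$ by $O(\ell^{9/4})$, so
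\[
\vartheta:=u(p')/u(p)=1-(\sqrt2\chi-2+o(1))\ell^2<1.
\]
All nodes have $t=-\sqrt2\chi\ell+O(\ell^2)<0$. The inexact step and this walk form the first block.

\medskip\noindent\emph{2. Repeating the block.} Let $\Phi=L_a\circ\iota$, with $a$ determined by $\Phi(p)=p'$. Then $a_4=\vartheta$, $a_1=(1+o(1))\ell^{3/4}$ and $a_2,a_3=O(\ell)$. The images of the block under $\Phi^j$, $j\ge0$, form a trajectory along which $u\to0$. It therefore leaves every compact set.

Substitution shows that $\Phi$ preserves the vertical plane $P_*:=P(y_*,t_*)$, where
\[
y_*=\frac{a_2}{1+\vartheta}=O(\ell),\qquad t_*=\frac{a_3-2y_*a_1}{1+\vartheta^2}=O(\ell).
\]
On the coordinates $(x,u)$, the map $\Phi$ acts as the dilation by $\vartheta$ about $(x_\infty,0)$, where $x_\infty=a_1/(1-\vartheta)$ tends to $+\infty$ as $\ell\to0$. So it preserves the geodesic $\mathcal A:=P_*\cap\{x=x_\infty\}$. Call the point of $P_*$ with the same $(x,u)$ as a given point its \emph{shadow}. Each trial point is within $O(\ell)$ of its shadow and satisfies
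\begin{equation}\label{eq:cone}
0\le x_\infty-x\le2x_\infty u.
\end{equation}
Indeed, both statements hold in the first block and are invariant under $\Phi$.

List the steps by increasing $x$-coordinate of their trial points. The blocks then appear in their natural order, because the trial points of the second block satisfy $x>x(\Phi p^+)\ge x(p')+\ell$. Within a block, the inexact step is listed between two steps of the walk. We claim that each step is certified against the later trial points together with $\mathcal A$. By invariance, it suffices to treat the first block.

\medskip\noindent\emph{3. The certificates.} Attach to each step a base point $\hat q=(\hat x,\hat y,\hat t,\hat u)$ and a number $\epsilon\in\{0,1\}$. For the inexact step, let $\hat q=o$ and $\epsilon=1$. For the step ending at node $i$, let $\epsilon=0$, and let $\hat q$ be the projection of that node onto the line $x=x_i+\eta/4$ in the plane of the walk. In both cases, $L_{\hat q}^{-1}$ carries the trial point to a point of the open ray from $o$ in the direction $-\sqrt2E_1+\epsilon E_3$. It carries the vector $v$ of the step to a positive multiple of the velocity of that ray.

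We apply Lemma~\ref{lem:cut} of Appendix~\ref{app:cut}, transported by $L_{\hat q}$. Its coordinate functions become
\[
X=\frac{x-\hat x}u,\qquad Y=\frac{y-\hat y}u,\qquad Z=\frac{t-\hat t-2\hat y(x-\hat x)}{u^2}.
\]
Here $\hat x=O(\ell^{3/4})$ and $\hat y,\hat t=O(\ell)$. By the choice of the mesh, every later trial point has $x-\hat x\ge\eta/5$. It also has $u\le2$, and hence $X\ge\eta/10$.

Let $K\subset P_*$ be defined by $x\ge\hat x$ and \eqref{eq:cone}. It is closed and convex, being the intersection of two half-planes with a closed metric neighborhood of $\mathcal A$. A closed neighborhood $\mathcal T$ of $K$ in $\CH^2$, of suitable radius $O(\ell)$, is convex and contains $\hat q$, $\mathcal A$ and all later trial points.

Let $r\le1/2$ and $A$ be the constants of Lemma~\ref{lem:cut}. Consider a point of $\mathcal T$ with $X\le r$. By \eqref{eq:ndot}, its nearest point in $K$ has $0\le X\le1$. At that point, $x\le\hat x+u$ and \eqref{eq:cone} force $u\ge1/4$, and the equations of $P_*$ give $Y,Z=O(\ell)$. Using \eqref{eq:ndot} once more, we find that
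\begin{equation}\label{eq:thin}
X\ge-O(\ell)\quad\text{and}\quad Y,Z=O(\ell)\qquad\text{on }\mathcal T\cap\{X\le r\}.
\end{equation}
So the lemma applies for small $\ell$ and provides a convex set $C$.

To see that $C$ contains $\mathcal A$ and the later trial points, we must check
\begin{equation}\label{eq:member}
\epsilon Z_++A(Y^2+Z^2)\le X
\end{equation}
at those of them where $X\le r$.
\begin{itemize}
\item On $\mathcal A$ we have $X=(x_\infty-\hat x)/u$, $Y=O(\ell)/u$ and $Z=O(\ell)x_\infty/u^2$. Thus $|Y|+|Z|=O(\ell)X$ where $X\le r$, and \eqref{eq:member} holds.
\item At a later trial point, \eqref{eq:thin} gives $A(Y^2+Z^2)=O(\ell^2)\le\eta/20\le X/2$. This settles the case $\epsilon=0$. If $\epsilon=1$, the nodes of the first block have $Z<0$, while the points of later blocks have $X\ge\ell^{3/4}/2$ and $Z=O(\ell)$. In either case $Z_+\le X/2$.
\end{itemize}
By Lemma~\ref{lem:cut}, the point of $C$ nearest to the trial point of the step is $\hat q$. Hence the function $d(\cdot,C)$, which is convex and Lipschitz on all of $\M$, is the required certificate.

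\medskip\noindent\emph{4. The objective.} Apply Lemma~\ref{lem:interp}(i) with any $p^*\in\mathcal A$. Require the subgradient of each step to have norm at most $\sqrt{1-\sigma^2}\,d(q_k,p_k)$. By Lemma~\ref{lem:step}(ii), the trajectory is a run of Algorithm~\ref{alg} with $\mu_k\le1$.
\end{proof}

\subsection{Admissible Tolerances for Algorithm~\ref{alg}}

\begin{theorem}\label{thm:main}
The set of admissible tolerances of a symmetric Hadamard manifold $\M$ is
\[
\begin{cases}
[0,1)&\text{if $\M$ has constant curvature},\\
[0,\sqrt{2/3}\,]&\text{if $\M$ has rank one and nonconstant curvature},\\
\{0\}&\text{otherwise}.
\end{cases}
\]
The same holds if only bounded sequences $\{\mu_k\}$ are allowed.
\end{theorem}

\begin{proof}
The three cases are the types (I)--(III) of Section~\ref{sec:sym}. The first is the convergence theorem of \cite[Section~4.1 and Appendix~B]{LSV}. The second follows from Theorems~\ref{thm:conv} and~\ref{thm:escape}. In the third, Theorem~\ref{thm:cycle} excludes every $\sigma>0$. For $\sigma=0$ all steps are exact, so \eqref{eq:cmp0} gives \eqref{eq:fejer} with $c=1$, and the proof of Theorem~\ref{thm:conv} applies. Both counterexamples have bounded parameters.
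\end{proof}

\section{Conclusion}\label{sec:conclusion}

The hybrid proximal point method can converge even if none of its separating sets is convex. Pinched negative curvature is enough for a positive range of tolerances, and on the rank one symmetric spaces of nonconstant curvature that range is exactly $\sigma\le\sqrt{2/3}$. On SPD matrices and the other nonflat spaces of higher rank, no positive tolerance is admissible, even for smooth strongly convex objectives.

Two questions are left open. The bound of Proposition~\ref{prop:pinched} is not claimed to be optimal: for $b=2$ it gives $\sigma<1/\sqrt5$, and we do not know whether $\CH^2$ is the worst manifold with that pinching. We also have not determined the admissible tolerances when the proximal parameter is required to be constant.

\appendix

\section{Convex Functions with Prescribed Subgradient Directions}\label{app:interp}

\begin{lemma}\label{lem:interp}
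Consider a list of steps with trial points $q_0,q_1,\dots$ and vectors $v_0,v_1,\dots$
\begin{enumerate}[(i)]
\item Let $p^*\in\M$ and $\epsilon_j>0$. Suppose that each step $j$ has a Lipschitz certificate against $\{q_i:i>j\}\cup\{p^*\}$. Then there is a Lipschitz convex function $f$, minimized at $p^*$, such that each $\partial f(q_j)$ contains a positive multiple of $v_j$ of norm at most $\epsilon_j$.
\item Suppose that the list is finite and that all $(q_j,v_j)$ are tangent to a complete totally geodesic submanifold $\mathcal N$. Suppose also that each step $j$ has a $C^\infty$ certificate, defined on $\mathcal N$, against $\{q_i:i>j\}$. Then there is a $C^\infty$ strongly convex function $f$ on $\M$ such that each $\grad f(q_j)$ is a positive multiple of $v_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) After an increasing affine change, the certificate $g_j$ satisfies $g_j(q_j)=1$, and $g_j\le0$ on the set against which it certifies. Recursively, choose $c_j>0$ so small that $c_jg_j(q_i)<c_i$ for all $i<j$, and that $c_jg_j$ has Lipschitz constant at most $\min\{1,\epsilon_j\}$. Put
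\[
f:=\sup\{0,c_0g_0,c_1g_1,\dots\}.
\]
Then $f(p^*)=0$, so $f$ is finite, convex, $1$-Lipschitz and minimized at $p^*$. At $q_j$ the supremum is attained by $c_jg_j$. Hence $c_j\partial g_j(q_j)\subset\partial f(q_j)$.

(ii) Adding a small multiple of $d^2(\cdot,q_j)$, we may assume that $g_j$ has a positive definite Hessian. Normalize $g_j$ as in (i), and choose $c_j>0$ with $c_jg_j(q_i)<c_i$ for $i<j$. At $q_j$, the function $c_jg_j$ is then strictly larger than the others.

Let $\rmax$ be the usual regularized maximum, that is, the convolution of the maximum with a smooth even probability density of small support. It is smooth and convex, and its partial derivatives are nonnegative with sum one. It equals the maximum wherever one argument exceeds the others by a small fixed margin. Thus $F:=\rmax(c_0g_0,c_1g_1,\dots)$ has a positive definite Hessian on $\mathcal N$ and equals $c_jg_j$ near $q_j$.

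To extend $F$, let $\pi$ be the metric projection onto $\mathcal N$, and put $\tilde F=F\circ\pi+d^2(\cdot,\mathcal N)$. This function is smooth. Since $\mathcal N$ is totally geodesic, at points of $\mathcal N$ its gradient is $\grad F$ and its Hessian is $\operatorname{Hess}F\oplus2I$. The function
\[
\varrho:=R^{-2}d^2(\cdot,q_0)+\epsilon^{-2}d^2(\cdot,\mathcal N)
\]
is smooth and strongly convex. Take $R$ so large that $\varrho(q_j)<1$ for all $j$. Then take $\epsilon$ so small that $\operatorname{Hess}\tilde F$ is positive definite on the compact set $\{\varrho\le3\}$. Define $f=\rmax(\tilde F,M(\varrho-2))$ on this set and $f=M(\varrho-2)$ outside it. For large $M$, the two definitions agree near $\{\varrho=3\}$, and $f=\tilde F$ near every $q_j$. This function has the required properties.
\end{proof}

\section{Convex Sets in the Complex Hyperbolic Plane}\label{app:cut}

In the model of Section~\ref{sec:models}, put $\mathbf n=(X,Y,Z):=(x/u,\ y/u,\ t/u^2)$. Along a curve with velocity $\alpha E_1+\beta E_2+\gamma E_3+\delta E_4$,
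\begin{equation}\label{eq:ndot}
\dot X=\alpha-\delta X,\qquad \dot Y=\beta-\delta Y,\qquad \dot Z=\gamma+2\alpha Y-2\delta Z.
\end{equation}
The next lemma trims a thin convex set so that it fits inside a given half-space and remains convex.

\begin{lemma}\label{lem:cut}
There are absolute constants $A>0$ and $r\in(0,1/2]$ with the following property. Let $\epsilon\in\{0,1\}$ and $\nu_\epsilon:=-\sqrt2E_1+\epsilon E_3\in T_o\CH^2$. Let $\mathcal T\ni o$ be a closed convex set such that
\[
X\ge-r\quad\text{and}\quad|Y|,|Z|\le r/2\qquad\text{on }\mathcal T\cap\{X\le r\}.
\]
Then there is a closed convex set $C$, with $o\in C\subset\cS_{o,\nu_\epsilon}$, that contains every point of $\mathcal T$ at which $X\ge r$ or $\epsilon Z_++A(Y^2+Z^2)\le X$.
\end{lemma}

\begin{proof}
Along a unit-speed geodesic, \eqref{eq:geo} and \eqref{eq:ndot} give
\begin{gather*}
\ddot X=(1+\gamma^2)X+2\beta\gamma,\qquad \ddot Y=(1+\gamma^2)Y-2\alpha\gamma,\\
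\ddot Z=(4-2\alpha^2-2\beta^2)Z+2\alpha\beta+4(\beta\gamma-\alpha\delta)Y.
\end{gather*}
Put $\mathcal E=|\mathbf n|^2+|\dot{\mathbf n}|^2$. Where $|\mathbf n|\le1$, equation \eqref{eq:ndot} shows that $\alpha,\beta,\gamma=O(\sqrt{\mathcal E})$. So there is an absolute constant $M\ge1$ such that
\[
|\ddot{\mathbf n}-(X,Y,4Z)|\le M\mathcal E
\]
in that region. Where $|\mathbf n|\le1/(4M)$, it follows that $(|\mathbf n|^2)''\ge2\mathcal E-2M|\mathbf n|\mathcal E\ge\frac32\mathcal E$.

Set $A=4M$ and $r=1/(4A)$, and define
\[
G_\epsilon:=-\sqrt2X+\epsilon Z+A|\mathbf n|^2,\qquad
\Gamma:=\max\{G_0,G_\epsilon\}=-\sqrt2X+\epsilon Z_++A|\mathbf n|^2.
\]
Where $|\mathbf n|\le1/(4M)$, for either value of $\epsilon$ we obtain
\[
\ddot G_\epsilon\ge-\sqrt2X+4\epsilon Z+\bigl(\tfrac32A-2M\bigr)\mathcal E\ge G_\epsilon+3\epsilon Z.
\]
Hence, in this region, $\Gamma$ has no positive local maximum along a geodesic. At such a maximum, the function $G_\epsilon$ (if $Z\ge0$) or $G_0$ (if $Z<0$) would have both a local maximum and a positive second derivative.

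Let $C$ be the closed set of points of $\mathcal T$ at which $X\ge r$ or $\Gamma\le0$. On $\mathcal T\cap\{X\le r\}$ we have $|\mathbf n|^2\le\frac32r^2$, so the preceding paragraph applies there. On $\mathcal T\cap\{X=r\}$ we have $\Gamma\le(-\sqrt2+\frac12+\frac38)r<0$.

A geodesic segment with endpoints in $C$ lies in $\mathcal T$. If it left $C$, then on a maximal open interval outside $C$ we would have $X<r$ and $\Gamma>0$, with $\Gamma\le0$ at both ends. This would produce a positive local maximum of $\Gamma$. Therefore $C$ is convex.

Clearly $o\in C$. Near $o$, the set $C$ lies in $\{G_\epsilon\le0\}$, while $G_\epsilon(o)=0$ and $\grad G_\epsilon(o)=\nu_\epsilon$. By convexity, $C\subset\cS_{o,\nu_\epsilon}$. Finally, if $\epsilon Z_++A(Y^2+Z^2)\le X\le r$, then $\Gamma\le(-\sqrt2+1+\frac14)X\le0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BP} J.~Bolte and E.~Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Math. Program.} 195, 2022.
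\bibitem{BH} M.~R. Bridson and A.~Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.
\bibitem{Cha} P.~Chaipunya. On an open question about the equivalence of monotone maximality and surjectivity condition in CAT(0) spaces: Negative and partially positive answers. arXiv:2610.25080, 2026.
\bibitem{DFLU} R.~D\'iaz Mill\'an, O.~P. Ferreira, M.~S. Louzeiro, and J.~Ugon. A Busemann hybrid projection-proximal point algorithm for optimization problems on Hadamard manifolds. arXiv:2603.00005, 2026.
\bibitem{FLN} O.~P. Ferreira, L.~R. Lucambio P\'erez, and S.~Z. N\'emeth. Singularities of monotone vector fields and an extragradient-type algorithm. \emph{J. Global Optim.} 31, 2005.
\bibitem{FO} O.~P. Ferreira and P.~R. Oliveira. Proximal point algorithm on Riemannian manifolds. \emph{Optimization} 51, 2002.
\bibitem{Gol} W.~M. Goldman. \emph{Complex Hyperbolic Geometry}. Oxford University Press, 1999.
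\bibitem{Hel} S.~Helgason. \emph{Differential Geometry, Lie Groups, and Symmetric Spaces}. Academic Press, 1978.
\bibitem{LSV} M.~S. Louzeiro, R.~Serra, and S.~Vieira. Inexact proximal method on Hadamard manifolds. arXiv:2611.26873, 2026.
\bibitem{Mos} G.~D. Mostow. \emph{Strong Rigidity of Locally Symmetric Spaces}. Princeton University Press, 1973.
\bibitem{PFA} X.~Pennec, P.~Fillard, and N.~Ayache. A Riemannian framework for tensor computing. \emph{Int. J. Comput. Vis.} 66, 2006.
\bibitem{Roc} R.~T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.} 14, 1976.
\bibitem{Sak} T.~Sakai. \emph{Riemannian Geometry}. American Mathematical Society, 1996.
\bibitem{SS} M.~V. Solodov and B.~F. Svaiter. A hybrid projection-proximal point algorithm. \emph{J. Convex Anal.} 6, 1999.
\bibitem{WLY} X.~Wang, C.~Li, and J.-C. Yao. On some basic results related to affine functions on Riemannian manifolds. \emph{J. Optim. Theory Appl.} 170, 2016.
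\end{thebibliography}

\end{document}
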